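# How Much Memory Does Densification Need? Lazy Rotation and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation (Shrivastava & Li, 2014a) fills the empty bins of a one permutation sketch in two passes with $O(1)$ words of memory. On sparse data, its variance does not vanish as the number of bins $k$ grows. Later schemes recover the $O(1/k)$ variance of minwise hashing, using either order $k^2$ probes or a writable random-access table of size $k$.

In this paper, we determine how much memory this accuracy requires. We assume free access to ideal hash functions and a universe of size polynomial in $k$, and we measure expected costs. Among unbiased densifications that make a constant number of passes, use $s$ words and emit their hashes in order, the best worst-case variance is $\Theta(1/k+\log^2 s/s^2)$. Thus $\Theta(\sqrt k\log k)$ words are necessary and sufficient to match minwise hashing up to a constant factor. The bound is attained by a "lazy" rotation, in which an empty bin may decline the values it passes.

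For unbiased densification with random access to a read-only sketch, $T$ probes and $M$ bits, we show that variance $O(1/k)$ forces $TM^2=\Omega(k^2)$. This is tight up to logarithmic factors for $M\le\sqrt k$. With a constant number of passes, $\Omega(\sqrt k)$ bits remain necessary even for biased linear estimators.

## 1. Introduction

Minwise hashing (Broder, 1997) maps sets $S_1,S_2\subseteq\Omega=\{0,\dots,D-1\}$ to values that collide with probability equal to the resemblance $R=|S_1\cap S_2|/|S_1\cup S_2|$. Search and learning applications need many such values per set, and densification obtains them all from one permutation. We study how accurate densification can be when, like the original rotation scheme, it uses little memory.

### 1.1. One Permutation Hashing and Densification

One permutation hashing (Li et al., 2012) applies a random permutation $\pi$ to $\Omega$ and cuts the permuted *positions* into $k$ equal bins. The *sketch* of a nonempty set $S$ is an array of $k$ cells. Cell $j$ holds the smallest position of $\pi(S)$ in bin $j$, or $E$ if there is none.

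A *densification* turns the sketch into values $\mathcal H_0(S),\dots,\mathcal H_{k-1}(S)$. It is *unbiased* if

$$\hat R=\frac1k\sum_{j=0}^{k-1}1\{\mathcal H_j(S_1)=\mathcal H_j(S_2)\}$$

has expectation $R$ for every pair. We measure its accuracy by

$$V=\max_{S_1,S_2:\ 0<R<1}\ \frac{\operatorname{Var}(\hat R)}{R(1-R)} .$$

For comparison, $k$ independent permutations give $V=1/k$.

Throughout, $k\ge4$ is a power of two dividing $D$, and $2k\le D\le k^{O(1)}$. A word has $\log_2k$ bits. The upper limit on $D$ serves only to fit a position in $O(1)$ words.

### 1.2. Rotation and Its Successors

Rotation fills an empty bin from the first nonempty bin on its right, cyclically. Shrivastava & Li (2014b) improved it by choosing the direction at random. Both schemes have $V=\Omega(1)$ (Shrivastava, 2017).

Shrivastava (2017) attributed this loss to the locality of the borrowing. In his *optimal densification*, each empty bin probes random bins until it finds a nonempty one. This uses $O(1)$ words but order $k^2$ probes on very sparse sets (see also Dahlgaard et al., 2017). Mai et al. (2019) reduced the time to $O(k\log k)$ by letting nonempty bins write into random cells of a table of size $k$.

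Other methods build such a table directly from the set (Dahlgaard et al., 2017; Ertl, 2017; Christiani, 2020), or revisit the data inside a bin (Li et al., 2019). They use more than the sketch and lie outside our models. To our knowledge, no earlier densification achieves $V=O(1/k)$ in near-linear time with $k^{1-\Omega(1)}$ working memory, and no earlier lower bound relates the variance of densification to its memory.

### 1.3. Two Models of Small Memory

An algorithm is deterministic given a *seed*, which consists of $\pi$ and any ideal hash functions. The seed is shared by all sets and is free to read. *Memory* is the algorithm's entire internal state at its largest during the run. Costs are expectations over the seed, maximized over $S$. The output is write-only.

- **Scanning.** A head makes at most $r$ end-to-end passes over the array, in either direction. It may read and overwrite the cell beneath it. The values $\mathcal H_0,\dots,\mathcal H_{k-1}$ are emitted in this order, at any times. An algorithm that fills the array in place fits this model with one extra pass.
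- **Random access.** The array is read-only and may be probed adaptively. The pairs $(j,\mathcal H_j)$ are emitted once each, in any order.

### 1.4. Our Results

Theorems 1 and 2 give constructions, and Theorems 3 and 4 give lower bounds. Together they determine the best $V$ among unbiased densifications as follows, once the memory exceeds a sufficiently large constant number of words.

| Model | Lower bound | Upper bound |
|---|---|---|
| Scanning, fixed $r\ge2$, $s$ words | $\Omega\left(\frac1k+\frac{\log^2s}{s^2}\right)$ | $O\left(\frac1k+\frac{\log^2s}{s^2}\right)$ |
| Random access, $T\ge2k$ probes, $M$ bits | $\Omega\left(\frac1k+\frac{k}{TM^2}\right)$ | $O\left(\frac1k+\frac{k\log^4k}{TM^2}\right)$ |

The first row shows that rotation's constant worst-case variance is unavoidable with its resources. The second shows that optimal densification's quadratic time is unavoidable with its memory, up to a factor of $\log^2k$. Theorem 5 shows that allowing bias cannot reduce the memory of an accurate scanning algorithm below order $\sqrt k$ bits.

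### 1.5. Related Techniques

The closest relative of our construction is local rendezvous hashing (Guan, 2025). It balances load on a ring by choosing among a fixed number of successors, which averages neighboring gaps. Our analysis uses the same averaging effect. A fixed number of successors does not in general select the first element of a fixed order, which unbiasedness requires (Lemma 3). We therefore use a geometric stopping rule.

Lemma 3 is a variant of the completeness theorem of Broder & Mitzenmacher (2001), proved here through the triangle inequality of Charikar (2002). Theorem 4 cuts a computation into stages, following Borodin & Cook (1982). Theorem 5 is in the spirit of Gap-Hamming lower bounds (Chakrabarti & Regev, 2012). The main new tools are Lemmas 4 and 5.

## 2. The Proposed Method: Lazy Rotation

Fix an integer $b$. Nonempty bins keep their values. Each empty bin walks to the right, cyclically, and accepts each nonempty bin it meets with probability $1/b$, using fresh coins on every lap.

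| Bin | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Sketch | $E$ | 6 | $E$ | 13 | $E$ | 21 |
| Rotation | 6 | 6 | 13 | 13 | 21 | 21 |
| Lazy rotation | 21 | 6 | 13 | 13 | 6 | 21 |

*Figure 1.* A small illustration. Bin 0 declines bins 1 and 3 and accepts bin 5. Bin 2 accepts bin 3. Bin 4 declines bin 5 and accepts bin 1.

Formally, let $\xi(j,y)$, for integers $y>j$, be independent coins equal to 1 with probability $1/b$, and set $\xi(j,j)=1$. Let $y$ be the least integer $y\ge j$ such that $\xi(j,y)=1$ and bin $y\bmod k$ is nonempty. Then $\mathcal H_j(S)$ is the position stored in that bin. Because we store full positions, no offset is needed. The choice $b=1$ is rotation.

Let $\operatorname{Var}_{\rm opt}$ denote the variance of $\hat R$ under optimal densification with ideal hashing. There, the empty bins choose nonempty bins independently and uniformly.

**Theorem 1.** *For $2\le b\le k$, lazy rotation satisfies $\Pr(\mathcal H_j(S_1)=\mathcal H_j(S_2))=R$ for every $j$, and*

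$$\operatorname{Var}(\hat R)\le \operatorname{Var}_{\rm opt}+\frac{R(1-R)}{2b^2}\le R(1-R)\left(\frac2k+\frac1{2b^2}\right).$$

*It has a two-pass scanning implementation with expected time $O(k\log b)$ and expected memory $O(b\log k)$ words.*

For the first claim, order the bins by the first $y\ge j$ at which their coin shows 1, and order the positions within each bin increasingly. This order is independent of $\pi$, and $\mathcal H_j(S)$ is the first element of $\pi(S)$ in it. Hence $\mathcal H_j$ is a minwise hash. Section 3 proves the variance bound and Section 4 proves the costs.

## 3. Resemblance Estimation

We use the following elementary identity. Let $g_1,\dots,g_N$, with $N\ge2$, be exchangeable with constant sum and variance $\sigma^2$. If $\sum_i\kappa_i=1$, then

$$\operatorname{Var}\Big(\sum_i\kappa_ig_i\Big)=\sigma^2\frac N{N-1}\Big(\|\kappa\|^2-\frac1N\Big).\tag{1}$$

Suppose that each $\mathcal H_j(S)$ is a one-to-one label of the first element of $\pi(S)$ in an order $\prec_j$ determined by the seed. We call that element the *winner* for $j$. For a set $U$ of positions, let $w_x$ be the fraction of indices $j$ won by $x\in U$.

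**Lemma 1.** *Let $(S_1,S_2)$ be a uniformly random relabeling, independent of the seed, of a pair with union size $f\ge2$. Then*

$$\mathbb E(\hat R-R)^2=R(1-R)\frac f{f-1}\,\mathbb E\Big[\|w\|^2-\frac1f\Big],\tag{2}$$

*where $U$ is a uniform $f$-set independent of the seed. If the orders are independent of $\pi$, then (2) holds for every fixed pair.*

*Proof.* Take $U=\pi(S_1\cup S_2)$. Then $\hat R$ is the sum of $w_x$ over $\pi(S_1\cap S_2)$. Given $U$ and the orders, this is a uniform subset of $U$ of size $Rf$. Apply (1) to its indicators. ∎

**Lemma 2.** *Place $f$ balls successively in $m$ boxes. Suppose that, given the past, each ball lands in an occupied box with probability at most the fraction of boxes occupied. Then the final number $N$ of occupied boxes satisfies*

$$\mathbb E\frac1N-\frac1f\le\frac{f-1}{fm}.$$

*Proof.* Let $N_t$ be the count after $t$ balls, and put $u_t=t/N_t-1$. If the next ball opens a new box, then $u_{t+1}=(t-N_t)/(N_t+1)$. Otherwise $u_{t+1}$ is larger by $(t+1)/(N_t(N_t+1))$. Since $N_t\le m$,

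$$\mathbb E[u_{t+1}\mid\text{past}]\le\frac1m+\Big(1+\frac1m\Big)\frac{N_t}{N_t+1}u_t\le\frac1m+u_t .$$

As $u_1=0$, we get $\mathbb Eu_f\le(f-1)/m$. ∎

**Proof of the variance bound in Theorem 1.** Condition on the number $N$ of bins met by $U$. Label these bins cyclically by $\mathbb Z_N$, starting at a uniformly chosen one. Let $g_y$ be the distance from nonempty bin $y-1$ to nonempty bin $y$. Then $(g_y)$ is a uniform composition of $k$ into $N$ positive parts, so each part has variance

$$\sigma^2=\frac{k(k-N)(N-1)}{N^2(N+1)} .$$

Put $q=1-1/b$. An empty bin in the gap before $y$ chooses $y+i$ with probability

$$\kappa_i=\frac{q^i(1-q)}{1-q^N},\qquad 0\le i<N .$$

Write $\delta_N=\|\kappa\|^2-1/N$.

Given the gaps, the $k-N$ empty bins choose independently. The weight of bin $x$ has conditional mean $\frac1k\sum_yg_y\kappa_{x-y}$, and the conditional variances sum to $(k-N)(1-\|\kappa\|^2)/k^2$. Applying (1) to the conditional means gives

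$$\mathbb E\big[\|w\|^2\mid N\big]=\frac1N+\Big(1-\frac Nk\Big)\left(\frac{1-1/N-\delta_N}{k}+\frac{\delta_N}{N+1}\right).\tag{3}$$

This also holds for $N=1$, where $\delta_1=0$.

Optimal densification corresponds to uniform $\kappa$, that is, to $\delta_N=0$. By (2), Lemma 2 and $N\le f$, we obtain $\operatorname{Var}_{\rm opt}\le2R(1-R)/k$.

To bound the excess, write $q=e^{-2\theta}$, so that $\theta\le1/b$. Then $\|\kappa\|^2=\tanh\theta\,\coth N\theta$. The inequalities $\tanh\theta\le\theta$ and $\coth z\le1/z+z/3$ give $\delta_N\le N/(3b^2)$. For $2\le N\le f$,

$$\frac f{f-1}\cdot\frac{\delta_N}{N+1}\le\frac{N^2}{3(N^2-1)b^2}<\frac1{2b^2}.$$

Substituting (3) into (2) finishes the proof. ∎

The only property of $D$ and $k$ used in this section is that $k$ divides $D$.

## 4. Computation Cost

### 4.1. Two Passes with a Queue

We process the indices in blocks of at most $b$ consecutive values. For a block $B$ and an integer $y$, the list $\{j\in B:j<y,\ \xi(j,y)=1\}$ has expected length at most one. An ideal hash of $(B,y)$ generates it by geometric skips in expected constant time.

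Maintain a queue of the nonempty bins from the start of the current block up to the head. For each block, do the following.

1. Extend the queue through the block, and record the block's nonempty bins.
2. Walk along the queue, extending it when necessary. Give the value at $y$ to every unfilled index in the list for $(B,y)$. Stop when the block is full.
3. Emit the block and remove its own entries from the queue.

If the head gets $k$ cells past the start of the current block, the queue contains the whole sketch. We then keep a copy and make all further extensions from it. So two passes suffice.

An empty bin $j$ examines $G_j$ nonempty bins, where $G_j$ is geometric with mean $b$. A block uses at most $b+\max_{j\in B}G_j$ queue entries, which is $O(b\log b)$ in expectation. Whether a list is examined depends only on earlier lists. The total expected time is therefore $O(k\log b)$.

The queue never has more than $b+\max_jG_j$ entries, which is $O(b\log k)$ in expectation. This completes the proof of Theorem 1. ∎

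### 4.2. Trading Memory for Variance or Probes

**Theorem 2.** *Let $n,P$ be positive integers with $nP$ dividing $k$. There is an unbiased random-access densification with $V\le4/(nP)$, at most $2Pk$ probes, and expected memory $O(\sqrt n\log 2n)$ words. For $P=1$, it can be taken to be a two-pass scanning algorithm.*

*Proof.* For $P=1$, merge each run of $k/n$ consecutive bins while scanning, keeping its first nonempty value. This yields the sketch with $n$ bins. Apply lazy rotation with $b=\lceil\sqrt n\rceil$, and emit each value $k/n$ times. Sections 3 and 4.1 give the costs and $V\le5/(2n)$. The case $n=1$ is immediate.

For general $P$, perform $P$ independent repetitions. Each reads the $k$ bins in its own uniformly random order, taken from the seed. Emit each value $k/(nP)$ times.

Fix $U$, and let it meet $N$ bins. Each repetition is lazy rotation with $n$ bins, applied to $N$ randomly permuted elements of a universe of size $k$. Its weight vector has mean $1/N$ on each bin minimum. By Section 3, its total variance is at most $(1-1/N)\cdot5/(2n)$. The repetitions are independent given $U$, so

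$$\mathbb E\big[\|w\|^2\mid U\big]\le\frac1N+\Big(1-\frac1N\Big)\frac5{2nP}.$$

Lemmas 1 and 2 give $V\le1/k+5/(2nP)\le4/(nP)$. ∎

To obtain the upper bounds of Section 1.4, take the largest power of two $n\le k$ that fits in memory. With $s$ words, $n=\Omega(\min\{k,s^2/\log^2s\})$. With $M$ bits, $n=\Omega(\min\{k,M^2/\log^4k\})$. For random access, take $P$ to be the largest power of two not exceeding $\min\{T/(2k),k/n\}$.

## 5. Lower Bounds

In Sections 5.1–5.4, the densification is unbiased but otherwise arbitrary. In particular, we do not assume that it copies values.

### 5.1. Unbiased Densification Is Minwise

**Lemma 3.** *For almost every seed and every $j$, there is an order $\prec_j$ on positions such that $\mathcal H_j(S)$ is a one-to-one label of the first element of $\pi(S)$. Within each bin, this order is increasing.*

*Proof.* Let $d_j(A,B)=1\{\mathcal H_j(A)\ne\mathcal H_j(B)\}$. Then

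$$d_j(A,B)\le d_j(A,A\cup B)+d_j(A\cup B,B).$$

The distance $1-R$ satisfies this with equality. By unbiasedness, equality holds almost surely for all $j,A,B$. The right side is therefore at most 1, so

$$\mathcal H_j(A\cup B)\in\{\mathcal H_j(A),\mathcal H_j(B)\}.\tag{4}$$

Distinct singletons have $R=0$, so their values are almost surely distinct. By (4) and induction, $\mathcal H_j(A)=\mathcal H_j(\{c(A)\})$ for a unique $c(A)\in A$.

Say that $x$ precedes $y$ if $c(\{x,y\})=x$. If $x=c(A)$ and $y\in A\setminus\{x\}$, applying (4) to $\{x,y\}$ and $A\setminus\{x\}$ shows that $x$ precedes $y$. On triples this gives transitivity. Thus $c$ selects the first element of a total order, which we transfer to positions by $\pi$.

Finally, if positions $x<y$ share a bin, then $\{x\}$ and $\{x,y\}$ have the same sketch. Hence $x\prec_jy$. ∎

By Lemma 1, a uniform $f$-set has $\mathbb E\|w\|^2\le1/f+V$. At most $k$ weights are nonzero, so $\|w\|^2\ge1/k$. Taking $f=2k$ gives

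$$V\ge\frac1{2k}.\tag{5}$$

All our arguments use $V$ only through (2), in which we may choose $R\in[1/3,1/2]$. The lower bounds therefore also hold, up to constants, for the worst-case variance without normalization.

### 5.2. Overlapping Prefixes Force Variance

Identify position $x$ with the interval $[x/D,(x+1)/D)$, and extend $\prec_j$ increasingly within each such interval. Let $\rho_j(x)$ be the measure of the points preceding $x\in[0,1)$. The *prefix* $Z_j(t)=\{x:\rho_j(x)<t\}$ has measure $t$.

A finite subset of $[0,1)$ defines an input through the positions it meets. Our random point sets will be independent of the seed, and their sets of positions will have permutation-invariant laws. The corresponding sets $S$ are then independent of the seed, so the expected cost bounds apply. We assign cost zero to the empty input.

Fix an integer $f\ge3$. For a nonempty set $J$ of indices, a *random prefix from $J$* is $Z_j(t)$ with $j$ uniform in $J$ and $t$ uniform in $[1/f,2/f]$. With the seed fixed, let $Z,Z'$ be independent random prefixes from $J$, and define

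$$\eta(J)=f^4\,\mathbb E\big(|Z\cap Z'|-|Z||Z'|\big)^2 .$$

**Lemma 4.** *For any disjoint nonempty index sets $J_1,J_2,\dots$, which may depend on the seed,*

$$V\ge\frac1{700f^2}\ \mathbb E\sum_i\Big(\frac{|J_i|}k\Big)^2\eta(J_i).$$

*Proof.* Draw $X_1,\dots,X_f$ independently and uniformly from $[0,1)$. Let $w_i$ be the fraction of indices won by $X_i$. Only the leftmost point of a position can win, so $\|w\|^2$ is the same as for the set of positions met. Given its size, that set is uniform. Lemma 2 with $m=D$, together with (5), gives

$$\mathbb E\|w\|^2-\frac1f\le V+\frac1D\le2V.\tag{6}$$

Now fix the seed. By symmetry, $\mathbb E\|w\|^2-1/f=f\operatorname{Var}(w_1)$. Put

$$g(x,y)=\mathbb E[w_1\mid X_1=x,X_2=y]=\frac1k\sum_j(1-\rho_j(x))^{f-2}\,1\{\rho_j(x)<\rho_j(y)\}.$$

For a function $h$ of two variables, write $h^\circ=h-\mathbb E_xh-\mathbb E_yh+\mathbb Eh$. The functions $g^\circ(X_1,X_i)$, for $2\le i\le f$, are distinct orthogonal components of $w_1$ in the decomposition of Hoeffding (1948). With $h(x,y)=g(x,y)+g(y,x)$, it follows that

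$$\operatorname{Var}(w_1)\ge(f-1)\|g^\circ\|_2^2\ge\frac{f-1}4\|h^\circ\|_2^2 .$$

Let $\nu(t)=(f-2)(1-t)^{f-3}$. Almost everywhere,

$$h(x,y)=\frac1k\sum_j\big(1-\min\{\rho_j(x),\rho_j(y)\}\big)^{f-2}=1-\frac1k\sum_j\int_0^1\nu(t)\,1\{x,y\notin Z_j(t)\}\,dt .$$

Setting $z_{j,t}=1_{Z_j(t)}-t$, we get $h^\circ(x,y)=-\frac1k\sum_j\int\nu(t)z_{j,t}(x)z_{j,t}(y)\,dt$. Therefore

$$\|h^\circ\|_2^2=\frac1{k^2}\sum_{j,j'}\iint\nu(t)\nu(t')\big(|Z_j(t)\cap Z_{j'}(t')|-tt'\big)^2\,dt\,dt'.$$

Every term is nonnegative. Keep only the pairs $j,j'$ lying in a common $J_i$, and only $t,t'\in[1/f,2/f]$. On that range, $\nu(t)\ge f(1-2/f)^{f-2}\ge fe^{-2}$. Since $f-1\ge2f/3$,

$$f\operatorname{Var}(w_1)\ge\frac1{6e^4f^2}\sum_i\Big(\frac{|J_i|}k\Big)^2\eta(J_i).$$

Average over the seed, and use (6) and $12e^4<700$. ∎

### 5.3. Scanning

The next lemma is the source of the logarithm in the memory bound. If $\eta(J)$ is small at scale $f$, then almost every element of a random set of size about $f\log f$ wins some index in $J$.

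**Lemma 5.** *Fix the seed, and let $\Pi$ be a Poisson process on $[0,1)$ of intensity $\lambda=\frac14f\ln f$. The expected number of distinct winners for the indices in $J$ is at least*

$$\lambda\Big(1-\sqrt{\eta(J)}-\frac{3\ln f}{\sqrt f}\Big).$$

*Proof.* We may assume $\eta=\eta(J)\le1$. Averaging over a random prefix $Z$ from $J$, define

$$Y_x=\mathbb E_Z\left[\frac{e^{\lambda|Z|}}{|Z|}\,1\{x\in Z,\ Z\cap\Pi=\emptyset\}\right].$$

If $Y_x>0$, then $x$ wins some index of $J$ in $\Pi\cup\{x\}$. The Mecke formula states that $\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\lambda\int\mathbb EF(x,\Pi\cup\{x\})\,dx$ for $F\ge0$ (Last & Penrose, 2017). So the expected number of winners is at least $\lambda\int\Pr(Y_x>0)\,dx$.

Write $c=|Z\cap Z'|$. Since $\Pr(A\cap\Pi=\emptyset)=e^{-\lambda|A|}$,

$$\int\mathbb EY_x\,dx=1,\qquad\int\mathbb EY_x^2\,dx=\mathbb E\frac{c\,e^{\lambda c}}{|Z||Z'|}.$$

The definition of $\eta$ and the bounds $f^{-2}\le|Z||Z'|\le4f^{-2}$ give

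$$\mathbb E\frac c{|Z||Z'|}\le1+\sqrt\eta,\qquad\mathbb E\frac{c^2}{|Z||Z'|}\le\frac{8+2\eta}{f^2}\le\frac{10}{f^2}.$$

Also $c\le2/f$, so $e^{\lambda c}\le1+\lambda ce^{\lambda c}\le1+\lambda c\sqrt f$. Hence $\int\mathbb EY_x^2\,dx\le1+\sqrt\eta+3\ln f/\sqrt f$. By Cauchy–Schwarz, $\int\Pr(Y_x>0)\,dx$ is at least the reciprocal of this bound. Finally, use $1/(1+z)\ge1-z$. ∎

**Theorem 3.** *For every $r$ there is $c_r>0$ such that every unbiased $r$-pass scanning densification with expected memory at most $s\ge2$ words satisfies*

$$V\ge c_r\Big(\frac1k+\frac{\log^2s}{s^2}\Big).$$

*Proof.* Let $A=A(r)$ be the constant obtained below, and let $f_0$ be a large absolute constant. Choose the least integer $f\ge f_0$ with $\lambda=\frac14f\ln f\ge8As$. Then $f=O_r(s/\log s)$.

By (5), it suffices to prove $V=\Omega_r(f^{-2})$. This also follows from (5) if $k<4r$, or if $\lambda>k^{2/3}$, since $\lambda\le f^{4/3}$. Assume that neither holds.

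Run the algorithm on a Poisson process of intensity $\lambda$. The bins are independent, and each is nonempty with probability $p\le\lambda/k\le k^{-1/3}$. With probability at least $1/2$ over the seed, the conditional expected memory is at most $2s$. Fix such a seed.

*Choosing a group.* Divide the indices into $4r$ consecutive groups, each of size at least $k/(8r)$. Between the first and last emissions of a group, the head visits a cyclic arc of bins. The lengths of these arcs sum to at most $rk+4r$. So some group $J$, depending only on the seed, has an arc $I$ with $\mathbb E|I|\le k/4+1$.

By Lemma 3, distinct winners lie in distinct bins. We count the winning bins for $J$ inside and outside $I$.

*Winners inside the arc.* Let $\Delta$ be the maximum over $m$ of the absolute difference between $pm$ and the number of nonempty bins among the first $m$. Doob's $L^2$ inequality gives $\mathbb E\Delta\le2\sqrt\lambda$. Every cyclic arc $I$ contains at most $p|I|+3\Delta$ nonempty bins. The expected number of winners inside $I$ is thus at most $\lambda/4+1+6\sqrt\lambda$.

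*Winners outside the arc.* Let $\tau$ record $I$, together with the algorithm's state each time the head enters $I$ or starts a pass in $I$. There are at most $2r$ such times. Hence $\tau$ has a prefix-free encoding of length $\ell(\tau)$ with $\mathbb E\ell(\tau)=O_r(s\log k)$. The empty input gets a special record with $I=\emptyset$.

From $\tau$ and the initial contents of $I$, we can replay every visit to $I$, including all overwrites. This recovers the values emitted for $J$, and hence the set $F_\tau$ of winning bins outside $I$.

Define $F_\tau$ by this replay for every possible record, taking $F_\tau=\emptyset$ if the replay does not yield valid values. For a fixed record, $F_\tau$ depends only on the bins in its arc and is disjoint from that arc. Independence of the bins and Kraft's inequality give

$$\mathbb E\sum_\tau2^{-\ell(\tau)}p^{-|F_\tau|}\,1\{\text{all bins of }F_\tau\text{ are nonempty}\}\le1 .$$

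The indicator equals 1 for the true record. Keeping only that term and applying Jensen's inequality yields

$$\mathbb E|F_\tau|\cdot\log_2(1/p)\le\mathbb E\ell(\tau).$$

Since $p\le k^{-1/3}$, we get $\mathbb E|F_\tau|\le As$ for a constant $A$ depending only on $r$. This is at most $\lambda/8$.

*Combining the counts.* For large $f_0$, the expected number of winners for $J$ is at most $\lambda/2$, and $3\ln f/\sqrt f\le1/4$. Lemma 5 gives $\eta(J)\ge1/16$. This holds for at least half of the seeds, so Lemma 4 gives

$$V\ge\frac1{700f^2}\cdot\frac12\cdot\frac1{(8r)^2}\cdot\frac1{16}.\qquad∎$$

### 5.4. Random Access

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Every unbiased random-access densification with at most $T\ge k$ expected probes and at most $M\ge1$ bits of expected memory satisfies*

$$V\ge c\Big(\frac1k+\frac k{TM^2}\Big).$$

*Proof.* Round $M$ up to an integer, and put $\lambda=100M$ and $f=100\lambda$. If $f>D$, the claim follows from (5). Assume $f\le D$, and run the algorithm on a Poisson process $\Pi$ of intensity $\lambda$.

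Let $Z_j^*$ consist of the first $\lceil2D/f\rceil$ positions in $\prec_j$. It contains $Z_j(2/f)$ and has measure at most $3/f$. Call $j$ *late* if $Z_j^*\cap\Pi=\emptyset$. The emitted value $\mathcal H_j$ reveals whether $j$ is late. Each index fails to be late with probability at most $0.03$. Hence at least $k/2$ indices are late, except with probability $0.06$.

For each state $\tau$ of at most $10M$ bits, run the algorithm from $\tau$ until it halts or is about to exceed $k/4$ probes. Let $B_\tau$ be the union of the probed bins, so $|B_\tau|\le1/4$. Let $C_\tau$ be the union of the sets $Z_j^*$ for which this run emits a value indicating that $j$ is late.

Call $\tau$ *lucky* if $C_\tau\setminus B_\tau$ has measure greater than $1/4$ and contains no point of $\Pi$. Given the seed and the answers to the probes, $C_\tau$ is fixed and the process outside $B_\tau$ is still Poisson. So some state is lucky with probability at most

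$$2^{10M+1}e^{-\lambda/4}<0.01 .$$

By Markov's inequality and a union bound, the following all hold with probability greater than $1/2$:

- the input is nonempty, and at least $k/2$ indices are late;
- the run uses at most $10T$ probes and $10M$ bits;
- no state is lucky.

In particular, at least half of the seeds admit an input with these properties. Fix such a seed and input. Cut the run into $P\le41T/k$ stages of $k/4$ probes, the last possibly shorter. Let $J_i$ be the set of late indices emitted in stage $i$, discarding empty sets.

The starting state of stage $i$ is not lucky, so $\bigcup_{j\in J_i}Z_j^*$ has measure at most $1/2$. For independent random prefixes from $J_i$, Cauchy–Schwarz gives

$$\mathbb E|Z\cap Z'|=\int\Pr(x\in Z)^2\,dx\ge2(\mathbb E|Z|)^2 .$$

Thus $\mathbb E(|Z\cap Z'|-|Z||Z'|)\ge f^{-2}$, and so $\eta(J_i)\ge1$. Moreover $\sum_i|J_i|\ge k/2$, which gives $\sum_i(|J_i|/k)^2\ge1/(4P)$. Lemma 4 now yields $V=\Omega(k/(Tf^2))$. Combine this with (5). ∎

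### 5.5. Biased Estimators

A *linear estimator* has the form $\tilde R=\sum_j\phi_j(\mathcal H_j(S_1),\mathcal H_j(S_2))$, for arbitrary real functions $\phi_j$ that may depend on the seed. This includes $\hat R$ and every inner product of coordinatewise features.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Consider any $r$-pass scanning densification, possibly biased and emitting in any order, with expected memory at most $M\ge\log_2k$ bits. If $D\ge CrM$, then every linear estimator has*

$$\mathbb E(\tilde R-R)^2\ge \frac{c}{(rM)^2}$$

*on some pair. In particular, mean square error $O(1/k)$ on all pairs requires $rM=\Omega(\sqrt k)$.*

*Proof.* Give the two halves of the array to two players. They simulate the algorithm by passing its state whenever the head changes sides. This is a communication protocol whose prefix-free transcript has expected length $O(rM)$.

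Let $f=\lceil C_1rM\rceil$ for a large constant $C_1$, and take $C$ large enough that $f<D$. Draw distinct uniform elements $x_0,\dots,x_f$ and independent uniform vectors $\alpha,\beta\in\{\pm1\}^f$. Put

$$S_1=\{x_0\}\cup\{x_i:\alpha_i=1\},\qquad S_2=\{x_0\}\cup\{x_i:\beta_i=1\}.$$

With $X=\sum_i(\alpha_i+\beta_i)$ and $Y=\sum_i\alpha_i\beta_i$,

$$R=\frac{f+4+X+Y}{3f+4+X-Y}.$$

Let $Q(X,Y)$ be the quadratic Taylor polynomial of this expression at the origin. Its coefficient of $Y^2$ is $\zeta=(4f+8)/(3f+4)^3=\Theta(f^{-2})$.

Taylor's theorem gives $|R-Q|=O((|X|+|Y|)^3/f^3)$ when $|X|+|Y|\le f$. The same bound holds otherwise, because $R$ and $Q$ are bounded. The sixth moments of $X$ and $Y$ are $O(f^3)$, so

$$\|R-Q\|_2=O(f^{-3/2}).\tag{7}$$

Condition on the seed, the elements $x_i$, and the transcript $\tau$ of the run on $S_2$. Split $\beta$ into the parts $\beta',\beta''$ belonging to the two halves. The inputs producing a given transcript form a rectangle, so $\beta'$ and $\beta''$ remain independent. The vector $\alpha$ remains uniform and independent of both. Let $\bar\beta$ be $\beta$ minus its conditional mean, and let $v',v''$ be the sums of the conditional variances in the two parts.

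Each value is emitted by one of the players. For fixed $\alpha$, therefore, $\tilde R$ is a function of $\beta'$ plus a function of $\beta''$. The component of $Q$ orthogonal to all such sums is

$$\sum_{i\text{ left},\ l\text{ right}}\big(2\zeta\alpha_i\alpha_l+\text{terms of degree at most 1 in }\alpha\big)\,\bar\beta_i\bar\beta_l .$$

Distinct multilinear monomials in $\alpha$ are orthogonal. Hence the conditional mean of $(\tilde R-Q)^2$ is at least $4\zeta^2v'v''$.

The deficit $f-v'-v''$ is the sum of the squared conditional means of the $\beta_i$. By Pinsker's inequality and the independence of the $\beta_i$, its expectation is at most twice the mutual information between $\beta$ and $\tau$, given the seed and the $x_i$. This information is $O(rM)$.

For large $C_1$, with probability at least $1/2$ the deficit is at most $f/6$ and each half contains at least $f/3$ of $x_1,\dots,x_f$. Then $v',v''\ge f/6$. It follows that $\|\tilde R-Q\|_2=\Omega(1/f)$. By (7), $\|\tilde R-R\|_2=\Omega(1/f)$ for large $C_1$, and some fixed pair has at least the average error.

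For the last assertion, if $D<CrM$ then $rM=\Omega(k)$ already. ∎

## 6. Conclusion

Rotation and optimal densification lie at different points of one trade-off among variance, probes and memory. Lazy rotation attains this trade-off within constant factors for unbiased scanning. Repeating it attains the trade-off within logarithmic factors for unbiased read-only random access. In the scanning model, the accuracy of minwise hashing costs $\Theta(\sqrt k\log k)$ words, and allowing bias saves at most a factor of order $\log^2k$.

Our constructions assume ideal hash functions, while the lower bounds hold even when these are free. We leave open the exact logarithmic factors for random access, and whether Theorem 4 extends to biased estimators.

## References

Borodin, A. and Cook, S. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.

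Broder, A. Z. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

Broder, A. Z. and Mitzenmacher, M. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 2001.

Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

Charikar, M. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

Christiani, T. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.

Dahlgaard, S., Knudsen, M. B. T., and Thorup, M. Fast similarity sketching. In *FOCS*, 2017.

Ertl, O. SuperMinHash: A new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.

Guan, Y. Local rendezvous hashing: Bounded loads and minimal churn via cache-local candidates. arXiv:2512.23434, 2025.

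Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Li, P., Owen, A. B., and Zhang, C.-H. One permutation hashing. In *NIPS*, 2012.

Li, P., Li, X., and Zhang, C.-H. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. In *NeurIPS*, 2019.

Mai, T., Rao, A., Kapilevich, M., Rossi, R., Abbasi-Yadkori, Y., and Sinha, R. On densification for minwise hashing. In *UAI*, 2019.

Shrivastava, A. Optimal densification for fast and accurate minwise hashing. In *ICML*, 2017.

Shrivastava, A. and Li, P. Densifying one permutation hashing via rotation for fast near neighbor search. In *ICML*, 2014a.

Shrivastava, A. and Li, P. Improved densification of one permutation hashing. In *UAI*, 2014b.
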